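# Sharp limits on the speedup of the parallel fixed-increment auction algorithm for random assignment problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the auction algorithm can gain from parallelism and from asynchronism on $n\times n$ problems with independent uniform costs. The version analyzed starts from zero prices, uses a fixed increment $\epsilon\le n^{-1-\kappa}$ ($\kappa>0$) without scaling, reads the prices anew for each bid, and is scheduled without looking at the costs. With independent, identically distributed bid times of finite variance, the best speedup from concurrent bids is asymptotic to $(6/\pi^2)\ln n$. With enough processors, asynchronism gains only a constant factor, equal to $2\zeta(3)/\zeta(2)\approx1.46$ for exponential bid times. In the timing model of Bertsekas and Castañon, the best synchronous hybrid has speedup of order $\sqrt n\ln n$. Fixing either the number of searchers per bid or the number of synchronized processors limits it to order $\sqrt{n\ln n}$.

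*Keywords.* Assignment problem; auction algorithm; synchronization penalty; lower bounds; average-case analysis.

## 1. Introduction

We study the parallel solution of random assignment problems by the auction algorithm. Unassigned persons bid for the objects that are cheapest to them, and each successful bid raises a price and displaces the previous owner. One may compute several bids at once (*Jacobi parallelization*), divide the search for one bid among several processors (*Gauss–Seidel parallelization*), or do both (*hybrid parallelization*).

Bertsekas and Castañon [2] proved that the algorithm remains valid with out-of-date prices, and they compared six implementations on random problems. They made three empirical findings that concern us. The Jacobi speedup was modest and about the same for 500, 1000 and 2000 persons. Asynchronism improved it by about 29%. Finally, the synchronous hybrid fell short of the product of the Jacobi and Gauss–Seidel speedups. They also suggested varying the number of searchers per bid during the run, but did not test this.

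In this paper we find how far each of these speedups can be improved for the fixed-increment auction specified in Section 2. Costs are independent and uniform on $[0,1]$, every increment equals $\epsilon\le n^{-1-\kappa}$, prices are read anew for each bid, and the schedule sees the costs only through past bids. Under the timing models of Sections 4 and 5 we prove the following.

(a) The best Jacobi speedup on $p$ processors is asymptotic to $(1/p+\zeta(2)/\ln n)^{-1}$, where $\zeta(2)=\pi^2/6$.

(b) With at least $\ln^3n$ processors, the gain from asynchronism tends to an explicit constant. This constant is at most one plus the coefficient of variation of the bid time.

(c) A synchronous hybrid that adapts both the number of searchers and the number of synchronized processors attains more than 62% of the product of the two speedups. If either number is held fixed, the fraction tends to zero.

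The increment $\epsilon$ is the smallest one permitted in [2, Section 2], and corresponds to the auctions of [3,4]. The codes of [2] use maximal increments and $\epsilon$-scaling, and our results do not cover those codes.

The closest average-case analysis known to us is by Naparstek and Leshem [8]. They also use fixed increments, but treat unweighted matching in random graphs. They obtain upper bounds on the number of bids and on the time of an implementation that parallelizes the work within a bid. In the worst case, Konrad et al. [6] show that a related auction can need $\Omega(n^2)$ rounds to find a maximum matching. We treat weighted random problems, and our lower bounds are attained, including their constants.

Our main estimate says that the auction behaves like a coupon collector. Wilson [10] used such a comparison for stable marriage. Rivera et al. [9, Theorem 5.1] showed that a parallel coupon collector needs about $\zeta(2)n$ rounds, through the same series $\sum k^{-2}$ that appears below. In those processes, successive trials are independent or nearly so. Here the auction reuses a small set of arcs many times, so there is no comparable independence. In particular, we must show that concurrent bidders do not keep colliding. We do this by turning rejected bids into excess arcs of a nearly tight subgraph (Lemmas 4 and 5).

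Two other ingredients are familiar from the study of random assignment: the lack of memory of exponential costs, as in [7], and the use of expansion to bound dual variables, as in [5].

Section 2 defines the model and Section 3 determines the number of bids. Section 4 treats synchronous and asynchronous Jacobi implementations, and Section 5 treats hybrids.

## 2. The auction algorithm with fixed increments

There are $n$ persons and $n$ objects. The costs $c_{ij}$ of the arcs $(i,j)$ are independent and uniform on $[0,1]$; the benefits of [2] are $-c_{ij}$. We fix $\kappa\in(0,1)$ and assume throughout that
$$0<\epsilon\le n^{-1-\kappa}.$$
Initially all prices $\pi_j$ are zero and all objects are *free*, that is, unassigned.

A *task* for person $i$ reads a price $\tilde\pi_j$ for every object and finds the object $j$ minimizing $c_{ij}+\tilde\pi_j$. Ties have probability zero. The minimum is called the *value* of the bid. The task ends by submitting the amount $\tilde\pi_j+\epsilon$ for $j$.

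The bid is *accepted* if this amount is at least the current price plus $\epsilon$. In that case the price rises by $\epsilon$, and $i$ replaces the owner of $j$, if there is one. Otherwise the bid is *rejected*. We number the bids $t=1,2,\dots$ in order of submission, and write $\pi_j(t)$ for the prices after bid $t$. Bidding continues while some person is unassigned.

**Assumption 1.** A task for $i$ starts only when $i$ is unassigned and has no other task in progress. Each price is read at some moment during the task.

**Assumption 2.** The person who submits bid $t$, and the moments at which the prices for it were read, are determined by the first $t-1$ bids and by random variables independent of the costs.

An *implementation* is any schedule satisfying these assumptions. Prices may be out of date when a bid arrives. The synchronous and asynchronous Jacobi schedules and the synchronous hybrid schedule of [2] are included, with equal bids processed in queue order. The reuse of search results from a person's earlier task, which can occur in the asynchronous hybrids of [2], is excluded.

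We note the following facts.

(a) An assigned object stays assigned. A free object has price zero, and a bid for it is accepted.

(b) After a bid of amount $a$ for $j$, accepted or not, we have $\pi_j\ge a$. Hence no person bids the same amount twice for the same object. Moreover, *a person whose bid $a$ for $j$ is accepted never bids $a+\epsilon$ for $j$.* An earlier such bid would have prevented the acceptance, and a later task starts only after the person has been displaced, when $\pi_j\ge a+\epsilon$.

(c) Every bid has value at most 1, since some object is free. Thus no amount exceeds 2, and by (b) the algorithm terminates after at most $2n^2/\epsilon$ bids.

Let $y_i(t)$ be the value of the latest bid of $i$ up to time $t$, or zero if there is none. Let
$$u_i(t)=\min_j\{c_{ij}+\pi_j(t)\}.$$
Both quantities are nondecreasing in $t$, and $y_i(t)\le u_i(t)$. If $i$ is assigned to $j$ at time $t$, then
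$$y_i(t)\le u_i(t)\le c_{ij}+\pi_j(t)=y_i(t)+\epsilon. \tag{1}$$
This is $\epsilon$-complementary slackness, so the final cost is within $n\epsilon\le n^{-\kappa}$ of the optimum. For comparison, the expected optimum tends to $\zeta(2)$ [1].

## 3. The number of bids

Let $t_k$ be the first time at which exactly $k$ persons are unassigned. Thus $t_n=0$, and $t_0$ is the time of termination. We denote

$B_k=t_0-t_k$, the number of bids after time $t_k$,

$A_k$, the number of these bids that are accepted,

$H_k=1+\frac12+\dots+\frac1k$.

**Proposition 1.** *There is a sequence $\delta_n\to0$, depending only on $\kappa$, with the following property. For every implementation there are independent exponential random variables $X_1,\dots,X_n$ of mean 1 such that, with $S_k=\sum_{l=1}^kX_l/l$,*
$$E\,|\epsilon B_k-S_k|\le\delta_nH_k,\qquad k=1,\dots,n. \tag{2}$$

Roughly speaking, $X_k/(k\epsilon)$ bids are made while $k$ persons are unassigned, whatever the schedule. The proof uses five lemmas. Throughout, $n$ is sufficiently large, and all estimates are uniform in $k$, $\epsilon$ and the implementation.

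### 3.1. Accepted bids

Put $z_i(t)=-\ln(1-y_i(t))$ and $Y(t)=\sum_i z_i(t)$. Define
$$X_k=k\,\big(Y(t_{k-1})-Y(t_k)\big),$$
so that $S_k=Y(t_0)-Y(t_k)$.

**Lemma 1.** *The $X_k$ are independent and exponential with mean 1.*

**Proof.** Condition on the auxiliary random variables of Assumption 2. Let the *history* at time $t$ consist of the first $t$ bids, their values, and all costs of the objects assigned by then. For a free object $j$, call $-\ln(1-c_{ij})-z_i(t)$ the *residual* of $(i,j)$. We show by induction that, given the history, the residuals are independent and exponential with mean 1. This is true at $t=0$.

Suppose that $k$ objects are free. The history determines the next bidder $i$ and the prices $\tilde\pi_j$. It therefore determines the minimum $m$ of $c_{ij}+\tilde\pi_j$ over the assigned objects, and $m\ge y_i(t)$. Put $h=-\ln(1-m)-z_i(t)$, with $h=\infty$ if $m\ge1$ or no object is assigned. The least residual $R$ of person $i$ is exponential with rate $k$.

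If $R>h$, the bid goes to an assigned object and $z_i$ rises by $h$. If $R<h$, it goes to a free object and $z_i$ rises by $R$. In both cases, lack of memory shows that the new residuals of the objects still free are independent exponentials. Revealing the costs of a newly assigned object does not affect them. This completes the induction.

Now fix $a>0$. For $t\ge t_k$ define
$$M(t)=\begin{cases}\dfrac{k}{k+a}\,e^{-a(Y(t)-Y(t_k))},&t<t_{k-1},\\[2mm] e^{-aX_k/k},&t\ge t_{k-1}.\end{cases}$$
This is a bounded martingale, because
$$\int_0^hke^{-(k+a)r}\,dr+\frac{k}{k+a}\,e^{-(k+a)h}=\frac{k}{k+a}.$$
Hence $e^{-aX_k/k}$ has conditional mean $k/(k+a)$ given the history at $t_k$. So $X_k$ is exponential with mean 1 and independent of that history, which determines $X_{k+1},\dots,X_n$. □

Put $\sigma=(\ln^3n)/n$ and $D=2\ln^3n$. Call an arc *short* if its cost is at most $\sigma$.

**Lemma 2.** *With probability at least $1-n^{-10}$, every person has at most $D$ short arcs, and $u_i(t)\le\sigma$ for all $i$ and $t$.*

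**Proof.** By the Chernoff bound, the first assertion fails with probability at most $n\exp(-\frac13\ln^3n)$.

Let $\theta=(60\ln n)/n$. For a set $Q$ of objects, let $N(Q)$ be the set of persons having an arc of cost at most $\theta$ into $Q$. We claim that, with probability $1-O(n^{-17})$, every nonempty $Q$ satisfies
$$|N(Q)|\ge\min\{2|Q|,\ (n+|Q|)/2\}. \tag{3}$$
If (3) fails with $|Q|=q\le n/3$, then $N(Q)$ lies in a set of $2q$ persons. The probability of this is at most $n^{3q}e^{-\theta qn/3}=n^{-17q}$. If it fails with $q>n/3$, then some $r=\lfloor(n-q)/2\rfloor+1$ persons lie outside $N(Q)$. Since $n-q\le2r$, the probability is at most $n^{3r}e^{-\theta rn/3}=n^{-17r}$. Summing over $q$ proves the claim.

Assume (3), fix $t<t_0$, and let $Q_r=\{j:\pi_j(t)\le r(\theta+\epsilon)\}$. The set $Q_0$ contains the free objects and is nonempty. By (1), each assigned person in $N(Q_r)$ holds an object in $Q_{r+1}$. The free objects also lie in $Q_{r+1}$, and they are as numerous as the unassigned persons. Therefore $|Q_{r+1}|\ge|N(Q_r)|$.

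By (3), the size of $Q_r$ at least doubles until it exceeds $n/3$. After that, its complement at least halves at each step. So all prices are $O(\theta\ln n)$, and the last bid adds only $\epsilon$. Taking $Q$ to be the set of all objects in (3) shows that every person has an arc of cost at most $\theta$. Thus $u_i(t)=O(\theta\ln n)$, which is less than $\sigma$. □

Let $U(t)=\sum_iu_i(t)$ and $\Delta_k=U(t_0)-U(t_k)$.

**Lemma 3.** *On the event of Lemma 2,*
$$\Delta_k\le S_k+n\epsilon,\qquad (1-\sigma)S_k-k\sigma-n\epsilon\ \le\ \epsilon A_k\ \le\ S_k+2n\epsilon. \tag{4}$$

**Proof.** Let $V=\sum_i(y_i(t_0)-y_i(t_k))$. On $[0,\sigma]$ the derivative of $-\ln(1-y)$ lies between 1 and $1/(1-\sigma)$, so $(1-\sigma)S_k\le V\le S_k$. Eq. (1) at time $t_0$, together with $y_i(t_k)\le u_i(t_k)$, gives $\Delta_k\le V+n\epsilon$. This proves the first inequality.

Let $P(t)=\sum_j\pi_j(t)$, so that $\epsilon A_k=P(t_0)-P(t_k)$. If $c$ is the cost of the final assignment, summing over its pairs gives
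$$U(t_k)-P(t_k)\le c\le U(t_0)-P(t_0)+n\epsilon.$$
Hence $\epsilon A_k\le\Delta_k+n\epsilon$, which proves the last inequality.

Finally, if $i$ holds $j$ at time $t_k$, then (1) and $c_{ij}+\pi_j(t_0)\ge y_i(t_0)$ give
$$\pi_j(t_0)-\pi_j(t_k)\ge y_i(t_0)-y_i(t_k)-\epsilon.$$
The $k$ unassigned persons contribute at most $k\sigma$ to $V$. Summing over the assigned pairs therefore gives $\epsilon A_k\ge V-k\sigma-n\epsilon$. □

### 3.2. Rejected bids

Call a set $F$ of short arcs with $m$ endpoints *nearly tight* if there are real numbers $u_i$ and $\pi_j$ such that
$$|c_{ij}+\pi_j-u_i|\le n^{-\kappa/3}/m\qquad\text{for all }(i,j)\in F.$$
The next lemma holds for all choices of these numbers simultaneously. It can therefore be applied to the prices generated by the algorithm.

**Lemma 4.** *Fix $\eta>0$. With probability at least $1-n^{-\eta\kappa/6}$, every nearly tight set with $m$ endpoints has at most $(1+\eta)m$ arcs, for all $m$.*

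**Proof.** The components of a nearly tight set are nearly tight, so it suffices to consider connected sets. A connected counterexample contains a spanning tree and $x=\lfloor\eta m\rfloor+2$ further arcs.

Put $\rho=n^{-\kappa/3}/m$. Rounding $u_i/\rho$ and $\pi_j/\rho$ gives integer labels $\ell_i,\ell'_j$ such that
$$|c_{ij}-\rho(\ell_i-\ell'_j)|\le2\rho \tag{5}$$
on all its arcs. We may shift the labels so that a chosen root has label zero.

There are at most $\binom{2n}{m}m^{m-2}\le(2en)^m$ trees on $m$ nodes. Each consists of short arcs with probability $\sigma^{m-1}\le n\sigma^m$. Given its costs, at most $5^m$ labelings satisfy (5) on the tree. The further arcs can be chosen in at most $\binom{m^2}{x}\le(em/\eta)^x$ ways. Each of them is independently short and consistent with (5) with probability at most $\min\{\sigma,4\rho\}$. So a counterexample with $m$ endpoints exists with probability at most
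$$n\,(10e\ln^3n)^m\Big[\frac{em}{\eta}\min\{\sigma,4\rho\}\Big]^x. \tag{6}$$

If $m\le n^{1/4}$, the bracket is at most $n^{-2/3}$. Since $x\ge2$, we have $n\cdot n^{-2x/3}\le n^{-x/6}\le n^{-\eta m/6}$. If $m>n^{1/4}$, the bracket is at most $n^{-\kappa/6}$, and $n\le2^m$. In both cases (6) is at most $(20e\,n^{-\eta\kappa/6}\ln^3n)^m$. Summing over $m\ge2$ proves the lemma. □

Let $G_\eta$ be the event that the conclusions of Lemmas 2 and 4 hold.

**Lemma 5.** *Fix $\eta>0$. On $G_\eta$ we have $\epsilon B_k\le(1+5\eta)S_k+\eta$ for all $k$.*

**Proof.** Put $w=n^{-\kappa/2}$. One bid raises $U$ by at most $n\epsilon\le w/2$. We can therefore divide $(t_k,t_0]$ into at most $1+2\Delta_k/w$ intervals, in each of which $U$ rises by at most $w$.

Consider one such interval $(t,t']$. Suppose it contains $B$ bids, of which $A$ are accepted. Let $h_j$ be the number of accepted bids for $j$, and put
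$$d_i=u_i(t')-u_i(t),\qquad d=\sum_id_i\le w.$$
Discard the first bid of each person in the interval. By Assumption 1, every retained bid uses prices between $\pi(t)$ and $\pi(t')$.

Say that a retained bid of $i$ for $j$ has *level* $\lambda$ if its amount is $\pi_j(t)+\lambda\epsilon$. Then $1\le\lambda\le h_j$. Its value is $c_{ij}+\pi_j(t)+(\lambda-1)\epsilon$, and this is at most $u_i(t')\le\sigma$. So the arc $(i,j)$ is short, and
$$0\le c_{ij}+\pi_j(t)-u_i(t)\le d_i-(\lambda-1)\epsilon. \tag{7}$$

For $\lambda\ge1$, let $F_\lambda$ consist of the arcs of all retained bids of level $\lambda$, together with the arcs of the retained *accepted* bids of level $\lambda-1$. By fact (b) of Section 2, these bids use distinct arcs. Every retained accepted bid is counted in two of the sets, so
$$\sum_\lambda|F_\lambda|\ge B+A-2n. \tag{8}$$
Let $m_\lambda$ be the number of endpoints of $F_\lambda$. Object $j$ can be an endpoint only if $\lambda\le h_j+1$. By (7), person $i$ can be one only if $\lambda\le d_i/\epsilon+2$. Hence
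$$\sum_\lambda m_\lambda\le A+d/\epsilon+3n. \tag{9}$$

Take a nonempty $F_\lambda$. At most $\eta m_\lambda/D$ persons have $d_i>wD/(\eta m_\lambda)$, and deleting their arcs removes at most $\eta m_\lambda$ arcs. Since $wD/\eta\le n^{-\kappa/3}$, Eq. (7) shows that the remaining set is nearly tight. Lemma 4 gives $|F_\lambda|\le(1+2\eta)m_\lambda$. Combining this with (8) and (9), we obtain
$$B\le(1+2\eta)\,d/\epsilon+2\eta A+(5+6\eta)n.$$
Summation over the intervals yields
$$\epsilon B_k\le(1+2\eta)\Delta_k+2\eta\,\epsilon A_k+(5+6\eta)\,n\epsilon\,(1+2\Delta_k/w).$$
The lemma follows from (4), because $n\epsilon$ and $n\epsilon/w$ tend to zero. □

**Proof of Proposition 1.** By Lemma 1, $S_k$ has mean $H_k$ and variance less than 2. The Cauchy–Schwarz inequality then shows that the expectation of $S_k+1$ over any event of probability $o(1)$ is $o(H_k)$.

Fix $\eta>0$ and let $\eta_0=60/\kappa$. The quantity $(\epsilon B_k-S_k)^+$ is at most $5\eta S_k+\eta$ on $G_\eta$. It is at most $5\eta_0S_k+\eta_0$ on $G_{\eta_0}\setminus G_\eta$, an event of probability $o(1)$. It is at most $2n^2$ on the remaining event, whose probability is at most $2n^{-10}$. Its mean is thus at most $(6\eta+o(1))H_k$. Since $\eta$ is arbitrary, the mean is $o(H_k)$.

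For the other direction, put $k'=\min\{k,\lfloor n/\ln^4n\rfloor\}$. On the event of Lemma 2, Eq. (4) gives
$$\epsilon B_k\ge\epsilon A_{k'}\ge(1-\sigma)S_{k'}-1/\ln n-n\epsilon.$$
Hence $E(S_k-\epsilon B_k)^+\le H_k-H_{k'}+o(H_k)$. If $k'\ne k$, then $H_k-H_{k'}=O(\ln\ln n)$ and $H_k\sim\ln n$. So this mean is also $o(H_k)$. □

### 3.3. Weighted counts

Write $T\simeq R$ if $E|T-R|=o(ER)$. Suppose that random variables $Z_1,\dots,Z_n$ satisfy
$$\max_k\ \epsilon\,E|Z_1+\dots+Z_k-B_k|\to0. \tag{10}$$
Then, uniformly over all positive nonincreasing functions $f$,
$$\epsilon\sum_{k=1}^nf(k)Z_k\ \simeq\ \sum_{k=1}^n\frac{f(k)X_k}{k}. \tag{11}$$
To see this, put $f(n+1)=0$. The difference of the two sides is
$$\sum_k\big(f(k)-f(k+1)\big)\big(\epsilon(Z_1+\dots+Z_k)-S_k\big).$$
Now apply (2), (10) and the identity $\sum_k(f(k)-f(k+1))H_k=\sum_kf(k)/k$.

In a synchronous implementation, let $N_k$ be the number of bids in iterations that begin with $k$ unassigned persons. Then $N_1+\dots+N_k$ differs from $B_k$ only by bids of a single iteration, of which there are at most $n$. So (11) holds with $Z_k=N_k$.

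## 4. Synchronous and asynchronous Jacobi implementations

There are $p\le n$ processors, and each task occupies one of them. More than $n$ could not be used. The task durations $\xi_1,\xi_2,\dots$, numbered in order of starting, are positive, independent of each other and of the costs, and have a fixed common distribution with mean 1 and standard deviation $\nu<\infty$. The decision to start a task does not depend on its duration or on those of later tasks. We write
$$\mu_b=E\max\{\xi_1,\dots,\xi_b\},\qquad k\wedge p=\min\{k,p\}.$$

In the *synchronous* Jacobi implementation, an iteration that begins with $k$ unassigned persons runs $k\wedge p$ tasks and waits for the slowest. The choice and order of the bids do not depend on the durations. In the *asynchronous* Jacobi implementation, no processor is idle while an unassigned person has no task.

We denote the two running times by $T_{\rm syn}$ and $T_{\rm asy}$. No time is charged for locks or barriers, so the comparison isolates the load imbalance to which [2, Section 5.4] attributes its gain. Speedups are ratios of expected times.

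**Proposition 2.** *Under the assumptions of Section 2 and the timing model above, uniformly in $p$,*
$$\epsilon T_{\rm syn}\simeq\sum_{k=1}^n\frac{\mu_{k\wedge p}\,X_k}{k\,(k\wedge p)},\qquad \epsilon T_{\rm asy}\simeq\sum_{k=1}^n\frac{X_k}{k\,(k\wedge p)}, \tag{12}$$
*where each implementation has its own variables $X_k$. Moreover:*

(a) *The running time $T$ of every implementation on $p$ processors satisfies*
$$\epsilon\,ET\ge(1-o(1))\Big(\zeta(2)+\frac{\ln n}{p}\Big).$$
*The asynchronous Jacobi implementation attains this bound. The best speedup over all $p$ is therefore asymptotic to $(\ln n)/\zeta(2)$.*

(b) *If $p\ge\ln^3n$, then $\epsilon T_{\rm syn}$ and $\epsilon T_{\rm asy}$ converge in distribution to $\sum_{k\ge1}\mu_kX_k/k^2$ and $\sum_{k\ge1}X_k/k^2$, respectively, and*
$$\frac{ET_{\rm syn}}{ET_{\rm asy}}\to g=\frac1{\zeta(2)}\sum_{k\ge1}\frac{\mu_k}{k^2}\le1+\nu.$$
*For exponential durations, $g=2\zeta(3)/\zeta(2)=1.4615\ldots$*

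**Proof.** Let $\Phi$ be the distribution function of the durations. The ratio
$$\frac{\mu_b}{b}=\int_0^\infty(1-\Phi(x))\,\frac{1+\Phi(x)+\dots+\Phi(x)^{b-1}}{b}\,dx$$
is nonincreasing in $b$. Given the bids, $T_{\rm syn}$ has mean $\sum_kN_k\,\mu_{k\wedge p}/(k\wedge p)$. Its conditional variance is at most $(1+\nu^2)B_n$, because the square of a maximum is at most the sum of the squares. Proposition 1 gives $EB_n=O(\epsilon^{-1}\ln n)$, so the expected deviation from the conditional mean is $o(1/\epsilon)$. The first part of (12) now follows from (11).

For an arbitrary implementation, let $W_k$ be the total processor time spent on tasks while exactly $k$ persons are unassigned. At most $k\wedge p$ tasks run during that period, so
$$T\ge\sum_k\frac{W_k}{k\wedge p}, \tag{13}$$
with equality for the asynchronous Jacobi implementation.

We check (10) for the $W_k$. At most $n$ tasks are in progress just after bid $t_k$. The tasks started subsequently have consecutive indices ending at $B_n$, and their number lies between $B_k-n$ and $B_k$. Therefore
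$$|W_1+\dots+W_k-B_k|\le n+2\max_{r\le B_n}\Big|\sum_{l\le r}(\xi_l-1)\Big|+\Big(n\sum_{l\le B_n}\xi_l^2\Big)^{1/2}.$$
Given the costs and any other auxiliary randomness, $B_n$ is a bounded stopping time for the durations. By Doob's inequality and Wald's identity, the right side has mean $O(n+\sqrt{n\,EB_n})$. After multiplication by $\epsilon$ this is $O(n\epsilon+\sqrt{n\epsilon\ln n})=o(1)$. Thus (11) applies to the right side of (13), which proves the second part of (12).

For (a), it remains to note that, uniformly in $p$,
$$\sum_{k=1}^n\frac1{k(k\wedge p)}=\zeta(2)+\frac{\ln n}{p}+O\Big(\frac{1+\ln p}{p}\Big)\sim\zeta(2)+\frac{\ln n}{p}.$$

For (b), the inequality $\max_{l\le k}(\xi_l-1)\le(\sum_{l\le k}(\xi_l-1)^2)^{1/2}$ gives $\mu_k\le1+\nu\sqrt k$. So both infinite series converge in mean, and the terms of (12) with $k>p$ have total mean $O(p^{-1/2}\ln n)=o(1)$. This proves convergence of the distributions and of the means. Since $\mu_1=1$,
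$$g\le1+\nu\,\frac{\zeta(3/2)-1}{\zeta(2)}\le1+\nu.$$
For exponential durations $\mu_k=H_k$, and Euler's identity $\sum_kH_k/k^2=2\zeta(3)$ gives the stated value. □

For fixed $p$, Eq. (12) gives $ET_{\rm syn}/ET_{\rm asy}\to\mu_p$, the usual penalty for waiting on the slowest of $p$ tasks. That penalty can be arbitrarily large. With enough processors, however, most of the time is spent with only a few bidders, and the penalty is $g$. By part (a), no other implementation in our class gains more.

The same formula shows how slowly the speedup grows with the problem size. For $p=16$, the ratio $H_n\big/\sum_k 1/(k(k\wedge p))$ is about 3.8, 4.1 and 4.3 at $n=500$, 1000 and 2000. This resembles the behavior reported in [2], although the different bidding rule rules out a numerical comparison.

## 5. Synchronous hybrid implementations

Consider a synchronous iteration with $b$ bidders, $s$ searchers per bid, and $p\ge bs$ synchronized processors. Following the model of [2, Section 4], we charge it the time
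$$n/s+\alpha s+\beta p, \tag{14}$$
where $\alpha,\beta>0$ are constants. The three terms account for searching, merging and synchronization. The additional logarithmic and constant terms in [2] do not affect our asymptotics, since (14) is always $\Omega(\sqrt n)$.

Any number of processors is available. The parameters may change between iterations, subject to Assumption 2. Speedup is measured against the expected serial time, which is asymptotic to $\epsilon^{-1}n\ln n$ by Proposition 1.

**Proposition 3.** *Under the assumptions of Section 2 and the timing model (14):*

(a) *With one bid per iteration, the best speedup is asymptotic to $\sqrt n/(2\sqrt{\alpha+\beta})$.*

(b) *If either $s$ or $p$ is fixed in advance for the whole run, possibly as a function of $n$, the speedup is at most*
$$\frac{1+o(1)}2\sqrt{\frac{n\ln n}{\beta\,\zeta(2)}}.$$
*This bound is attained with a fixed $s$.*

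(c) *If both may vary, the best speedup is asymptotic to*
$$\frac{\sqrt n\,\ln n}{2K},\qquad\text{where}\quad K=\sum_{k\ge1}\frac{\sqrt{\alpha+\beta k}}{k^2}.$$

**Proof.** For (a), there are $B_n$ iterations. The minimum of (14) over $p\ge s$ is asymptotic to $2\sqrt{(\alpha+\beta)n}$.

For (b), let $I$ be the number of iterations and $T$ the running time. Since $I\ge\sum_kN_k/k$, Eq. (11) gives $\epsilon EI\ge\zeta(2)-o(1)$. From $p\ge bs$ we obtain
$$T\ge\frac nsI+\beta sB_n\quad\text{if $s$ is fixed},\qquad T\ge\frac npB_n+\beta pI\quad\text{if $p$ is fixed}.$$
In either case the arithmetic–geometric mean inequality gives
$$\epsilon ET\ge2\epsilon\sqrt{\beta n\,EI\,EB_n}\ge(2-o(1))\sqrt{\beta\zeta(2)\,n\ln n}.$$

To attain this bound, put $q=\lceil\ln^4n\rceil$. When $k$ persons are unassigned, use
$$b=k\wedge q,\qquad s=\Big\lceil\sqrt{\zeta(2)n/(\beta\ln n)}\Big\rceil,\qquad p=bs.$$
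Then $\epsilon EI\to\zeta(2)$ by (11), and $T=(n/s+\alpha s)I+\beta sB_n$ has the required mean.

For (c), let $f(k)=2\sqrt{n(\alpha+\beta k)}/k$, which is decreasing in $k$. An iteration with $b\le k$ bidders takes time at least
$$n/s+(\alpha+\beta b)s\ge bf(b)\ge bf(k).$$
Thus $T\ge\sum_kf(k)N_k$, and (11) gives $\epsilon ET\ge(2-o(1))K\sqrt n$.

Conversely, use $b=k\wedge q$, $s=\lceil\sqrt{n/(\alpha+\beta b)}\rceil$ and $p=bs$. Each iteration then takes time $(1+o(1))bf(b)$, uniformly in $b\le q$. By (11),
$$\epsilon ET\sim\sum_{k=1}^n\frac{f(k\wedge q)}{k}\sim2K\sqrt n,$$
because the terms with $k>q$ contribute $O(\sqrt n/\ln n)$. □

The speedup in (c), divided by the product of the Gauss–Seidel speedup in (a) and the best Jacobi speedup $(\ln n)/\zeta(2)$, tends to $\zeta(2)\sqrt{\alpha+\beta}/K$. This number is less than 1. Since $\alpha+\beta k\le(\alpha+\beta)k$, it is at least $\zeta(2)/\zeta(3/2)>0.62$. For the implementations in (b), the corresponding fraction is $O(1/\sqrt{\ln n})$.

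## 6. Conclusions

For the fixed-increment auction on uniform random problems, the asymptotic law of the number of bids remaining with $k$ unassigned persons is the same under every schedule satisfying Assumptions 1 and 2. In the timing models considered, this law limits the Jacobi speedup to about $(6/\pi^2)\ln n$, and limits the gain from asynchronism with many processors to an explicit constant.

The law also settles, for this version of the algorithm, the suggestion in [2] of varying the number of searchers. Doing so improves the order of the speedup by a factor $\sqrt{\ln n}$, provided the number of synchronized processors varies as well. Whether the same laws hold with maximal increments or with $\epsilon$-scaling remains open.
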